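# ON THE CONVERGENCE OF THE EM ALGORITHM OVER ARBITRARY COMPACT PARAMETER SETS FOR ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

Wu (1983) proved that the limit points of an EM sequence are stationary. We ask (i) whether the sequence itself converges, and (ii) how fast, when nothing is assumed about the set of stationary points. Suppose that the log-likelihood has a continuous mixed derivative in the data and the parameter, and that the missing information is locally bounded. For any compact parameter set, however irregular, and almost all data, the likelihood converges geometrically along every EM sequence at whose limit points the mixed derivative has full column rank. For almost every random sample of size greater than $2r$ from an $r$-parameter model with a positive analytic density on a connected open set, we obtain two further conclusions: (a) if the model is identifiable, every EM sequence converges, and geometrically so when the Fisher information at the limit is nonsingular; (b) without identifiability, the fitted densities converge if the parameter set is a countable union of smooth manifolds. When the rank condition holds everywhere and the data have a bounded density on a compact set, the expected number of steps that gain more than $\delta$ is $O(\log(1/\delta))$, uniformly over the closed parameter sets in a fixed compact region. Examples show that neither the exceptional data nor the rank condition can be ignored.

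*Key words and phrases.* EM algorithm, GEM algorithm, constrained maximum likelihood, curved exponential family, geometric convergence, error bound.

## 1. Introduction.

The basic convergence result for the EM algorithm of Dempster, Laird and Rubin (1977) (henceforth DLR) is Theorem 2 of Wu (1983). It assumes that the upper level sets of the likelihood are compact and interior to the parameter space, and that the function $Q$ of the E-step is continuous. It concludes that every limit point of an EM sequence is stationary. It gives no rate, and it allows many limit points. To obtain a single limit, Wu requires either that only one stationary point has the limiting likelihood, or that such points form a discrete set and the steps tend to zero. Vaida (2005) replaces the condition on the steps by uniqueness in the M-step, but keeps isolated stationary points. Hypotheses of this kind can seldom be checked.

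The strongest general results that avoid them rest on the Kurdyka–Łojasiewicz inequality; see Attouch et al. (2010). Noll (2021, Theorem 7) obtains convergence at a polynomial rate for a normal model with a compact subanalytic parameter set, and Noll (preprint) treats likelihoods that are definable in an o-minimal structure. Without such structure, the standard global guarantee for a bounded likelihood is that $O(1/\delta)$ steps suffice to reach a step with gain below $\delta$. Kunstner, Kumar and Schmidt (2021) relate this to stationarity in exponential families.

Our approach is to regard the data as a variable. The pairs of data and parameter at which EM nearly stalls turn out to lie near a Lipschitz surface with the same dimension as the data space, whatever the shape of the parameter set. Almost every data value is a regular value of the projection of this surface. For such data we can strengthen Wu's conclusion to convergence, and to geometric convergence. We assume neither definability of the parameter set, nor discreteness of the stationary set, nor uniqueness in the M-step.

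Let $f(x\mid\phi)$, $g(y\mid\phi)$ and $k(x\mid y,\phi)$ be the densities of the complete data, of the observed data, and of the former given the latter. Put $L(y,\phi)=\log g(y\mid\phi)$ and $Q(\psi\mid\phi)=E\{\log f(x\mid\psi)\mid y,\phi\}$, where $Q(\phi\mid\phi)$ is assumed finite. Then

$$Q(\psi\mid\phi)-Q(\phi\mid\phi)=L(y,\psi)-L(y,\phi)-J_y(\phi,\psi),\tag{1}$$

where $J_y(\phi,\psi)=E\{\log[k(x\mid y,\phi)/k(x\mid y,\psi)]\mid y,\phi\}\in[0,\infty]$. An *EM sequence* in a parameter set $\Omega$ is a sequence in which $\phi_{p+1}$ is any maximizer of $Q(\cdot\mid\phi_p)$ over $\Omega$. We write $\Delta_p=L(y,\phi_{p+1})-L(y,\phi_p)$ for the gain at step $p$.

Section 2.1 proves geometric convergence and Section 2.2 counts iterations. Section 2.3 treats singular models and random samples, and Section 2.4 gives counterexamples. Readers who want only the conclusions will find them in Section 3.

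## 2. Does the EM sequence settle down?

The model is defined for $\phi$ in an open set $\Theta\subset R^r$. The algorithm runs in an *arbitrary compact* set $\Omega\subset\Theta$. The continuous coordinates of the data form a vector $y$ in an open set $\mathcal Y\subset R^n$. Discrete coordinates, such as a censoring pattern, are held fixed. We fix a compact set $V\subset\mathcal Y$ of data values and use two assumptions:

$$L,\quad S=D_yL\quad\text{and}\quad B=D_\phi S\quad\text{exist and are continuous on }\mathcal Y\times\Theta;\tag{2}$$

$$J_y(\phi,\psi)\le K\|\psi-\phi\|^2\quad\text{for }y\in V\text{ and }\phi,\psi\in\Omega\text{ with }\|\psi-\phi\|\le\rho,\tag{3}$$

for some $K,\rho>0$. Assumption (2) is in force throughout. We call $S$ the *data score*, and we call $\phi$ *regular* for $y$ if the $n\times r$ matrix $B(y,\phi)$ has rank $r$. "Almost every" refers to Lebesgue measure.

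Condition (3) bounds the missing information. It concerns only nearby pairs and replaces Wu's continuity condition on $Q$. It holds for a curved exponential family

$$f(x\mid\phi)=b(x)\exp\{\theta(\phi)^Tt(x)\}/a(\theta(\phi))$$

if $\theta(\cdot)$ is locally Lipschitz with values in the interior of the natural parameter space, and the observed-data density $g(y\mid\theta)$ of the full family is positive and jointly continuous there. Indeed, put $a_y(\theta)=a(\theta)g(y\mid\theta)$. Then $J_y$ is the first-order Taylor remainder of $\log a_y$, whose Hessian is the conditional covariance matrix of $t(x)$. This matrix is locally bounded, because the conditional moment generating function $a_y(\theta+s)/a_y(\theta)$ is locally bounded for small $s$.

Compactness of $\Omega$ can be replaced by compactness of the level sets, as in Wu's paper. If the parameter set is closed in $\Theta$, exhaust it by countably many compact sets. An EM sequence that stays in one of them is an EM sequence for that set, and a countable union of null sets is null. In the same way, countably many sets $V$ cover $\mathcal Y$.

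Enlarge $K$ so that $K\rho^2$ exceeds the oscillation of $L$ on $V\times\Omega$, and define

$$\Gamma(y,\phi)=\max_{\psi\in\Omega}\{L(y,\psi)-L(y,\phi)-K\|\psi-\phi\|^2\},\qquad F(y)=\{\phi\in\Omega:\Gamma(y,\phi)=0\}.$$

The function $\Gamma$ is continuous and nonnegative, and

$$L(y,\psi)\le L(y,\phi)+\Gamma(y,\phi)+K\|\psi-\phi\|^2\qquad(\phi,\psi\in\Omega).\tag{4}$$

The points of $F(y)$ are *stationary*: no movement within $\Omega$ increases $L$ to first order. In particular, $D_\phi L=0$ at any such point that is interior to $\Omega$ and at which $L$ is differentiable.

Every EM sequence satisfies

$$\Delta_p\ge Q(\phi_{p+1}\mid\phi_p)-Q(\phi_p\mid\phi_p)\ge\Gamma(y,\phi_p).\tag{5}$$

The first inequality follows from (1). For the second, use (1) and (3) when $\|\psi-\phi_p\|\le\rho$, and note that the expression in the definition of $\Gamma$ is negative for all other $\psi$. This is the proximal view of EM taken by Chrétien and Hero (2000).

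Call a sequence in $\Omega$ *progressive* if $\Delta_p\ge\alpha\Gamma(y,\phi_p)$ for some $\alpha\in(0,1]$ and all $p$. Under (3) this includes EM, and every generalized EM (GEM) sequence that attains a fixed fraction of the largest possible increase of $Q$. Theorem 1 and Lemmas 1–3 below use only (2) and the definition of $\Gamma$, with any fixed $K>0$.

We shall need three facts from real analysis.

**(F1)** If $T:R^n\to R^n$ is Lipschitz, then for almost every $y$ the map $T$ has an invertible derivative at every point of $T^{-1}(y)$. This follows from Rademacher's theorem and the area formula (Federer, 1969, 3.1.6 and 3.2.3).

**(F2)** A subset of $R^n$, measurable or not, whose outer Lebesgue density is zero at each of its points is null (Federer, 1969, 2.9.11).

**(F3)** The critical values of a $C^k$ map from an $N$-dimensional manifold into $R^n$ form a null set if $k\ge\max(1,N-n+1)$ (Sard, 1942).

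### 2.1 *Geometric convergence.*

**THEOREM 1.** *Let $\Omega$ be any compact subset of $\Theta$. Let $\{\phi_p\}$ be a progressive sequence, for example an EM sequence under* (3), *and let $\Lambda$ be its set of limit points.*

(a) *For every $y\in V$ we have $\Lambda\subset F(y)$, and $L(y,\phi_p)$ increases to the common value $L^*$ of $L(y,\cdot)$ on $\Lambda$.*

(b) *The following holds for all $y\in V$ outside a null set that does not depend on the sequence. If the points of $\Lambda$ are regular, then $\Lambda$ is finite, $S(y,\cdot)$ is constant on $\Lambda$, and $L^*-L(y,\phi_p)$ and $\operatorname{dist}(\phi_p,\Lambda)$ tend to zero geometrically. If in addition $S(y,\cdot)$ is one-to-one on $\Omega$, then $\phi_p$ converges geometrically to a single stationary point.*

The proof uses three lemmas. The first says that a nearly stationary pair $(y,\phi)$ is nearly determined by $n$ linear coordinates.

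**LEMMA 1.** *Let $\phi_0$ be regular for $y_0$. There are a bounded open neighborhood $W$ of $(y_0,\phi_0)$, an $n\times r$ matrix $A$ and a constant $C$, depending only on this point, on $B$ and on $K$, such that*

$$\|y-y'\|+\|\phi-\phi'\|\le C\big\{\|(y+A\phi)-(y'+A\phi')\|+\Gamma(y,\phi)^{1/2}+\Gamma(y',\phi')^{1/2}\big\}\tag{6}$$

*for all $(y,\phi)$ and $(y',\phi')$ in $W\cap(V\times\Omega)$.*

**PROOF.** Let $\sigma>0$ be the least singular value of $B_0=B(y_0,\phi_0)$. Take for $W$ a product of balls in $\mathcal Y\times\Theta$ on which $\|B-B_0\|\le\sigma/2$. Put $a=y-y'$, $b=\phi-\phi'$ and $\gamma=\Gamma(y,\phi)+\Gamma(y',\phi')$. Two applications of (4) give

$$L(y,\phi)-L(y,\phi')-L(y',\phi)+L(y',\phi')\ge-\gamma-2K\|b\|^2 .$$

The left side equals $\int_0^1\!\int_0^1a^TB(y'+sa,\phi'+tb)\,b\,ds\,dt$. Hence

$$a^TB_0b\ge-\tfrac12\sigma\|a\|\|b\|-2K\|b\|^2-\gamma .$$

Take $A=\lambda B_0$ with $\lambda=16K/\sigma^2$, so that $4\lambda K=\lambda^2\sigma^2/4$. Then

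$$\begin{aligned}\|a+Ab\|^2&\ge\|a\|^2-\lambda\sigma\|a\|\|b\|+\tfrac34\lambda^2\sigma^2\|b\|^2-2\lambda\gamma\\&\ge\tfrac12\|a\|^2+\tfrac14\lambda^2\sigma^2\|b\|^2-2\lambda\gamma .\end{aligned}$$

This implies (6). □

**LEMMA 2.** *For almost every $y\in V$ and every regular $\phi^*\in F(y)$, there is a constant $c$ such that*

$$\|\phi'-\phi^*\|\le c\big\{\|y'-y\|+\Gamma(y',\phi')^{1/2}\big\}\tag{7}$$

*for all $(y',\phi')\in V\times\Omega$ sufficiently close to $(y,\phi^*)$.*

**PROOF.** Countably many of the sets $W$ of Lemma 1 cover the regular pairs in $V\times\Omega$, so it suffices to consider one of them. For $w=(y,\phi)\in W\cap(V\times\Omega)$ write $y(w)=y$, $z(w)=y+A\phi$ and $e(w)=\Gamma(y,\phi)^{1/2}$. With $C$ as in (6), define $T:R^n\to R^n$ by

$$T_i(z)=\inf_w\{y_i(w)+C\|z-z(w)\|+Ce(w)\},\qquad i=1,\dots,n.$$

Each $T_i$ is finite and $C$-Lipschitz. Clearly $T_i(z(w))\le y_i(w)+Ce(w)$. By (6), every term in the infimum for $T_i(z(w))$ is at least $y_i(w)-Ce(w)$. Thus

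$$\|T(z(w))-y(w)\|\le C\sqrt n\,e(w).\tag{8}$$

Let $y$ be outside the null set given by (F1) for $T$. Let $\phi^*\in F(y)$ with $(y,\phi^*)\in W$, and put $z^*=y+A\phi^*$. By (8), $T(z^*)=y$, so $T$ has an invertible derivative at $z^*$. Therefore $\|z-z^*\|\le c_1\|T(z)-y\|$ for some $c_1$ and all $z$ near $z^*$. For $w'=(y',\phi')$ near $(y,\phi^*)$, (8) now gives

$$\|z(w')-z^*\|\le c_1\{\|y'-y\|+C\sqrt n\,e(w')\}.$$

Substitution in (6) proves (7). □

It remains to exclude ties between different stationary points. For $Z\subset\Omega$, call $\phi\in F(y)\cap Z$ *stable in $Z$* if, for some $c$,

$$\|\phi'-\phi\|\le c\|y'-y\|\tag{9}$$

for all $(y',\phi')$ near $(y,\phi)$ with $y'\in V$ and $\phi'\in F(y')\cap Z$. A point satisfying (7) is stable in $\Omega$.

**LEMMA 3.** *Fix $Z,Z'\subset\Omega$. For almost every $y\in V$, if $\phi$ is stable in $Z$, $\psi$ is stable in $Z'$ and $L(y,\phi)=L(y,\psi)$, then $S(y,\phi)=S(y,\psi)$.*

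**PROOF.** Fix an integer $c$ and open balls $O\subset R^n$ and $U,U'\subset R^r$ with rational centers and radii. Let $E$ be the set of $y\in V\cap O$ for which the assertion fails for some pair $\phi_y\in U$, $\psi_y\in U'$ whose inequalities (9) hold, with constant $c$, throughout $O\times U$ and $O\times U'$ respectively. Countably many such sets cover the exceptional set. Choose one pair for each $y\in E$, and put $v(y)=L(y,\phi_y)=L(y,\psi_y)$.

Let $y,y'\in E$ and $t=\|y'-y\|$. Then $\|\phi_{y'}-\phi_y\|\le ct$. Since $\Gamma$ vanishes at both pairs, (4) gives

$$L(y',\phi_y)-L(y,\phi_y)-Kc^2t^2\le v(y')-v(y)\le L(y',\phi_{y'})-L(y,\phi_{y'})+Kc^2t^2 .$$

By continuity of $S$, both bounds equal $S(y,\phi_y)^T(y'-y)+o(t)$ as $y'\to y$ in $E$. The same argument applies to $\psi_y$. Hence

$$\{S(y,\phi_y)-S(y,\psi_y)\}^T(y'-y)=o(\|y'-y\|)\qquad(y'\to y,\ y'\in E).$$

The vector in braces is not zero. So the part of $E$ within distance $t$ of $y$ lies in a slab of width $o(t)$, and $E$ is null by (F2). □

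**PROOF OF THEOREM 1.** The values $L(y,\phi_p)$ increase and are bounded, so $\Gamma(y,\phi_p)\le\Delta_p/\alpha\to0$. Continuity of $\Gamma$ and $L$ gives (a).

For (b), discard the null sets of Lemma 2 and of Lemma 3 with $Z=Z'=\Omega$. By (7) with $y'=y$, each point of the compact set $\Lambda$ is isolated in $F(y)$. Hence $\Lambda$ is finite. Its points are stable in $\Omega$ and have the same likelihood, so they have the same data score.

Since $\operatorname{dist}(\phi_p,\Lambda)\to0$, (7) gives $\operatorname{dist}(\phi_p,\Lambda)^2\le c^2\Gamma(y,\phi_p)$ for some $c$ and all large $p$. Put $e_p=L^*-L(y,\phi_p)$, and apply (4) with $\phi=\phi_p$ and $\psi$ a nearest point of $\Lambda$. We get

$$e_p\le(1+Kc^2)\,\Gamma(y,\phi_p)\le\alpha^{-1}(1+Kc^2)(e_p-e_{p+1}).$$

Thus $e_{p+1}\le\{1-\alpha/(1+Kc^2)\}e_p$ and $\operatorname{dist}(\phi_p,\Lambda)^2\le c^2e_p/\alpha$ for large $p$. Finally, if $S(y,\cdot)$ is one-to-one, $\Lambda$ is a single point. □

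The conditions are often easy to check. In censored normal regression take $\phi=(\beta/\sigma^2,1/\sigma^2)$. Let $y$ be the vector of uncensored responses and $X$ its design matrix. Then $S(y,\phi)=[X,\,-y]\,\phi$. If $X$ has full column rank and more rows than columns, the matrix $[X,\,-y]$ has full column rank for almost every $y$. So for any compact constraint set and almost all data, every EM sequence converges geometrically.

Wu also asks whether EM can drift forever along a ridge of stationary points under the DLR condition (10) below. For ridges caused by a smooth overparametrization, and almost all data, it cannot.

**COROLLARY 1.** *Let the complete-data model have a parameter $\omega$ in an open set $\Omega'\subset R^s$, and let* (3) *hold in $\omega$ on every compact subset of $\Omega'$. Suppose the log-likelihood is $L(y,\eta(\omega))$, where $\eta:\Omega'\to\Theta$ is $C^1$ with derivative of rank $r$. For almost every $y\in V$ the following holds. If an EM sequence $\{\omega_p\}$ stays in a compact subset of $\Omega'$, the limit points of $\eta(\omega_p)$ are regular, and*

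$$Q(\omega_{p+1}\mid\omega_p)-Q(\omega_p\mid\omega_p)\ge\lambda\|\omega_{p+1}-\omega_p\|^2\quad\text{for some }\lambda>0\text{ and all }p,\tag{10}$$

*then $\omega_p$ converges geometrically.*

**PROOF.** Take $D$ from a countable exhaustion of $\Omega'$ by compact sets, with $\{\omega_p\}\subset D$, and put $\Omega=\eta(D)$. By the implicit function theorem and compactness there are $C,\rho'>0$ with the following property. If $\omega\in D$ and $\|\psi-\eta(\omega)\|\le\rho'$, then $\psi=\eta(\omega')$ for some $\omega'$ in a fixed compact neighborhood of $D$, with $\|\omega'-\omega\|\le C\|\psi-\eta(\omega)\|$. Using $\omega'$ as a competitor in the M-step gives $\Delta_p\ge\Gamma(y,\eta(\omega_p))$, as in (5), for a $K$ depending only on $D$ and $V$. By Theorem 1, $\Delta_p\to0$ geometrically. By (1) and (10), so does $\|\omega_{p+1}-\omega_p\|$. □

Several ingredients above have a history. The coordinate $y+A\phi$ adapts the parametrization of monotone operators due to Minty (1962), which Mignot (1976) combined with Rademacher's theorem. The map $T$ is the extension of McShane (1934) with an added slack term; the slack lets one map control the nonstationary iterates too. Nondegeneracy under almost every linear perturbation is known for smooth programs (Spingarn and Rockafellar, 1979), for convex and lower-$C^2$ functions (Drusvyatskiy and Lewis, 2011), and for semialgebraic functions (Drusvyatskiy, Ioffe and Lewis, 2016). Here the feasible set is arbitrary, and the perturbation is supplied by the data, which may enter nonlinearly. The passage from an error bound to a geometric rate follows Luo and Tseng (1993). Lemma 3 is an analogue, for stationary points, of the almost sure uniqueness of global optima studied by Cox (2020).

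### 2.2 *The number of iterations.*

The rate in Theorem 1 depends on $y$ and $\Omega$. On average over the data there is a bound that does not depend on $\Omega$ or on the starting point, and it applies to discrete data as well. Let $N_\Omega(y,\delta)$ be the supremum, over all EM sequences in $\Omega$, of the number of indices $p$ with $\Delta_p>\delta$. The rule "stop when the gain is at most $\delta$" halts within $N_\Omega(y,\delta)+1$ steps.

**THEOREM 2.** *Let $\Theta_0\subset\Theta$ be compact. Suppose that* (3) *holds on $\Theta_0$ and that $B$ has rank $r$ on $V\times\Theta_0$. Let $y$ be a random element of $V$ such that every ball of radius $t\ge t_0$ has probability at most $Mt^n$, where $M\ge1$ and $t_0\ge0$. Then, for every compact $\Omega\subset\Theta_0$ and every positive $\delta\in[t_0^2,\frac12]$,*

$$E\,N_\Omega(y,\delta)\le CM\log(1/\delta).$$

*Here $E$ denotes outer expectation, and $C$ does not depend on $\Omega$, on $\delta$ or on the law of $y$.*

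**PROOF.** Choose $K$ for $\Theta_0$; it then serves for every $\Omega\subset\Theta_0$. Cover $V\times\Theta_0$ by finitely many sets $W$ from Lemma 1. These choices do not involve $\Omega$. Below, $C$ denotes various constants of the kind in the statement.

Fix $\varepsilon\in[\delta^{1/2},1]$ and partition $R^n$ into cubes of side $\varepsilon$. For each $W$ and each cube, define a *cell* as the set of $(y,\phi)\in W\cap(V\times\Omega)$ such that $\Gamma(y,\phi)\le4\varepsilon^2$ and $y+A\phi$ lies in the cube. There are at most $C\varepsilon^{-n}$ nonempty cells. By (6), each has diameter at most $C\varepsilon$. Its projection on the data space therefore lies in a ball of probability at most $CM\varepsilon^n$.

Now fix $y$ and an EM sequence, and consider the indices with $\varepsilon^2<\Delta_p\le4\varepsilon^2$. By (5), each corresponding pair $(y,\phi_p)$ lies in a cell. By (4), the likelihoods of two such pairs in the same cell differ by at most $C\varepsilon^2$. By monotonicity, they differ by more than $\varepsilon^2$. So each cell accounts for at most $C$ indices.

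The number of these indices is thus at most $C$ times the number of the above balls that contain $y$. This bound does not depend on the sequence, and its expectation is at most $CM$. Sum over $\varepsilon=2^j\delta^{1/2}\le1$, $j\ge0$. The remaining indices have $\Delta_p>1$, and their number is at most the oscillation of $L$ on $V\times\Theta_0$. □

Data with a bounded density satisfy the hypothesis with $t_0=0$.

For a discrete case, let $m$ multinomial trials with positive $C^1$ cell probabilities be observed only after grouping into $n+1$ classes. Let $y$ consist of $n$ of the relative frequencies, and divide $L$ and $Q$ by $m$. Then $L$ is affine in $y$ and does not depend on $m$. Condition (3) holds with $V$ the simplex, and $B$ has rank $r$ exactly when the Fisher information of the grouped data is nonsingular. Suppose the true class probabilities are drawn from a density at most $M_0$ times the uniform one. Each value of $y$ then has probability at most $M_0/\binom{m+n}{n}$, so we may take $t_0=1/m$ and $M=3^nn!\,M_0$. If the information is nonsingular on $\Theta_0$, the tolerance $\delta=m^{-2}$ is therefore reached in $O(\log m)$ steps on average, for any compact $\Omega\subset\Theta_0$.

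### 2.3 *Convergence without the rank condition.*

At points that are not regular the geometric rate can fail. Convergence of the data score survives if the likelihood and the parameter set are smooth enough.

**THEOREM 3.** *Let $L$ be of class $C^{2r}$ on $\mathcal Y\times\Theta$. For almost every $y\in V$, the data score $S(y,\phi_p)$ converges*

(a) *for every progressive sequence, if $\Omega$ is a countable union of $C^{2r}$ submanifolds of $\Theta$, of any dimensions;*

(b) *for every sequence in a compact subset of $\Theta$ whose limit points satisfy $D_\phi L=0$ and have a common likelihood.*

Part (b) does not use (3). It applies to every EM or GEM sequence covered by Theorems 1 and 2 of Wu (1983), when the level sets are interior and $\Theta$ is the interior of the parameter space. Part (a) allows boundaries and corners.

**PROOF.** In case (b) regard $\Theta$ as a single manifold. In both cases each limit point is a critical point of the restriction of $L(y,\cdot)$ to one of countably many manifolds. In case (a) this follows from Theorem 1(a) and (4). By compactness, it suffices to show that for almost every $y$, two such critical points with equal likelihoods have equal data scores.

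Cover the manifolds by countably many parametrizations, and fix two of them, $\chi(u)$ and $\chi'(v)$, of dimensions $a,b\le r$. Put

$$h(y,u,v)=L(y,\chi(u))-L(y,\chi'(v)).$$

The set $\mathcal N=\{h=0,\ D_yh\ne0\}$ is a $C^{2r}$ manifold of dimension $n+a+b-1$. Two critical points with equal likelihoods and different data scores give a point of $\mathcal N$ with $D_{(u,v)}h=0$. At that point the tangent space of $\mathcal N$ projects into the hyperplane of $R^n$ orthogonal to $D_yh$. So $y$ is a critical value of the projection $\mathcal N\to R^n$. Since $2r\ge\max(1,a+b)$, these values form a null set by (F3). □

We now specialize to random samples, where the conditions on $S$ and $B$ reduce to familiar ones. Let $y=(y_1,\dots,y_m)$ and $g(y\mid\phi)=\prod_ig_1(y_i\mid\phi)$, where $g_1(\cdot\mid\phi)$ is a positive probability density on a connected open set $\mathcal Y_1\subset R^d$. Put $\ell(t,\phi)=\log g_1(t\mid\phi)$, and assume that

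$$\ell\text{ is }C^\infty\text{ on }\mathcal Y_1\times\Theta,\text{ and }\ell\text{ and }D_\phi\ell\text{ are real analytic in }t.\tag{11}$$

We use nonsingularity of the Fisher information at $\phi$ only through its consequence that $v^TD_\phi\ell(\cdot,\phi)$ is not constant for any $v\ne0$.

**THEOREM 4.** *Assume* (11) *and $m>2r$. Let $\Omega$ be any compact subset of $\Theta$, and let* (3) *hold for every compact $V\subset\mathcal Y_1^m$. For almost every sample, every EM sequence has the following properties.*

(a) *If $\ell$ is jointly real analytic and the model is identifiable on $\Theta$, then $\phi_p$ converges to a stationary point.*

(b) *If the Fisher information is nonsingular at the limit points, then $L(y,\phi_p)$ converges geometrically. If also the model is identifiable on $\Omega$, then $\phi_p$ converges geometrically.*

(c) *If $\Omega$ is a countable union of $C^{2r}$ submanifolds, then $g_1(\cdot\mid\phi_p)$ converges in total variation to the density of a stationary point, whether or not the model is identifiable.*

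The first lemma needed is a dimension count of the kind used by Sontag (2002).

**LEMMA 4.** *Let $h(t,w)$ be $C^\infty$ for $t\in\mathcal Y_1$ and $w$ in an open subset of $R^s$, and analytic in $t$. Let $m>s$. For almost every $(y_1,\dots,y_m)$ and all $w$, if $D_th(y_i,w)=0$ for every $i$, then $h(\cdot,w)$ is constant.*

**PROOF.** Suppose that $D_th(y_i,w)=0$ for every $i$ but $h(\cdot,w)$ is not constant. At each $y_i$ take a nonvanishing $t$-derivative of least positive order, and remove one differentiation. This gives a multi-index $\beta_i$ with

$$\partial_t^{\beta_i}h(y_i,w)=0,\qquad D_t\partial_t^{\beta_i}h(y_i,w)\ne0\qquad(i=1,\dots,m).$$

For fixed $\beta_1,\dots,\beta_m$ the $m$ equations have independent gradients. They define a manifold of pairs $(y,w)$ of dimension $md+s-m<md$, whose projection on the sample space is null. There are countably many choices of the $\beta_i$. □

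By a *chart* we now mean a one-to-one analytic map $\chi$ from a connected open set $U\subset R^a$ into $\Theta$; for $a=0$ this is a point. Call it *informative* if $v^TD_u\ell(\cdot,\chi(u))$ is nonconstant for all $u\in U$ and $v\ne0$.

**LEMMA 5.** *If $\ell$ is jointly analytic and the model is identifiable on $\Theta$, then the images of countably many informative charts cover $\Theta$.*

**PROOF.** The components of $\Theta$ are images of charts. We show by induction on $a$ that the image of any chart can be covered as stated. The case $a=0$ is trivial.

Let $a\ge1$, fix $t_0\in\mathcal Y_1$, and put $\ell_t(u)=\ell(t,\chi(u))-\ell(t_0,\chi(u))$. Let $j$ be the maximum over $u$ of the dimension spanned by the gradients $D\ell_t(u)$, $t\in\mathcal Y_1$. Near a point where the maximum is attained, $j$ of these gradients are independent and span all the others. If $j<a$, a common level set of the corresponding $j$ functions contains a nonconstant smooth curve, and every $\ell_t$ is constant along it. The densities along the curve are then proportional, hence equal. This contradicts identifiability.

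So $j=a$, and the Jacobian determinant $\mathcal J$ of some $a$ of the functions $\ell_t$ is analytic and not identically zero. The restriction of $\chi$ to each component of $\{\mathcal J\ne0\}$ is informative. Every zero of $\mathcal J$ has finite order, so it lies on one of the analytic hypersurfaces $\{\partial^\beta\mathcal J=0,\ D\partial^\beta\mathcal J\ne0\}$. Their images under $\chi$ are covered by countably many charts of dimension $a-1$, to which the induction hypothesis applies. □

**PROOF OF THEOREM 4.** It suffices to treat one compact $V$. Apply Lemma 4 with $w=(\phi,\psi)$ and $h=\ell(t,\phi)-\ell(t,\psi)$. Since proportional densities are equal, for almost every $y$ and all $\phi,\psi\in\Theta$,

$$S(y,\phi)=S(y,\psi)\quad\text{implies}\quad g_1(\cdot\mid\phi)=g_1(\cdot\mid\psi).\tag{12}$$

Apply it again with $w=(\phi,v)$ and $h=v^TD_\phi\ell(t,\phi)$. For almost every $y$, every point with nonsingular Fisher information is then regular. Part (b) now follows from Theorem 1.

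For (c), Theorem 3(a) and (12) show that all limit points have the same density. So $g_1(\cdot\mid\phi_p)$ converges pointwise to that density, and by Scheffé's theorem in total variation.

For (a), take the charts of Lemma 5 and cover the domain of each by countably many closed balls $D$ contained in it. The sets $Z=\chi(D)\cap\Omega$ cover $\Omega$. We claim that, for almost every $y$, each point of $F(y)\cap Z$ is stable in $Z$. This is trivial for $a=0$, so let $a\ge1$.

Consider the log-likelihood $L(y,\chi(u))$ on the compact parameter set $D\cap\chi^{-1}(\Omega)$. Replace $K$ by $K\kappa^2$, where $\kappa$ is a Lipschitz constant of $\chi$ on $D$. The function $\Gamma$ of this new problem vanishes at $(y',u)$ whenever $\chi(u)\in F(y')$. Since $\chi$ is informative, Lemma 4 with $w=(u,v)$ shows that for almost every $y$ all points $u$ are regular. Lemma 2 for the new problem now proves the claim, because $\chi$ is a Lipschitz homeomorphism of $D$ onto $\chi(D)$.

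Apply Lemma 3 to the countably many pairs of sets $Z$. For almost every $y$, all limit points of an EM sequence have the same data score. By (12) and identifiability they coincide. □

Theorem 4 strengthens Wu's result on curved exponential families with compact parameter space, for which (3) was verified above. Unlike the theorems of Noll, it applies to parameter sets that are not definable, and part (b) gives a geometric rate without knowledge of a Łojasiewicz exponent. Unlike the local rate theory of DLR, it does not assume that the sequence converges, that the limit is interior, or that the observed information there is definite. Those earlier results do, however, apply to every $y$ that meets their hypotheses. Ours omit a null set, which may depend on $\Omega$.

### 2.4 *What cannot be dropped.*

The first two examples use the following model. Let $G$ be a continuous function on $R^r$ and let $\Theta$ be a bounded open set containing $\Omega$. The complete data are independent variables $y\sim N(\phi,I)$, $z\sim N(\phi,I)$, and a Bernoulli trial with success probability $c\exp\{G(\phi)+\|\phi\|^2/2\}$, where $c>0$ is small. We observe $y$ and a success. Then

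$$L(y,\phi)=y^T\phi+G(\phi)-\tfrac12\|y\|^2+\text{const},\qquad J_y(\phi,\psi)=\tfrac12\|\psi-\phi\|^2,\qquad S(y,\phi)=\phi-y .$$

Thus (2) and (3) hold, every point is regular, and $S(y,\cdot)$ is one-to-one.

**EXAMPLE 1.** *The geometric rate can fail on any prescribed null set $E\subset(0,1)$.* Take $r=1$ and open sets $O_j\supset E$ of measure at most $2^{-j}$. The function

$$u(t)=t+\sum_{j\ge1}|O_j\cap(-\infty,t)|$$

is an increasing homeomorphism of $R$ with infinite derivative at each point of $E$. Put $G(\phi)=-\int_0^\phi u^{-1}(s)\,ds$ and $\Omega=u([0,1])$. For $y\in E$ the M-step is

$$\phi_{p+1}-\phi_p=y-u^{-1}(\phi_{p+1}).$$

From any $\phi_0\ne\phi^*=u(y)$ the sequence moves monotonically to $\phi^*$ without reaching it. Since $u^{-1}$ has derivative zero at $\phi^*$, we have $(\phi_p-\phi^*)/(\phi_{p+1}-\phi^*)\to1$.

**EXAMPLE 2.** *For exceptional data, convergence itself can fail.* The construction is in the spirit of the spiral of Bauschke and Noll (2013). Take $r=3$ and $y=0$. For $p\ge p_0$ put

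$$\phi_p=(\cos\log p,\ \sin\log p,\ p^{-1/4}),\qquad d_p=\phi_{p+1}-\phi_p,$$

so that $\|d_p\|\le2/p$. Let $\Omega$ consist of these points and their limit circle. Set $G(\phi_p)=-\frac12\sum_{i\ge p}\|d_i\|^2$ and $G=0$ on the circle, and extend $G$ continuously to $R^3$. The M-step from $\phi_p$ maximizes

$$G(\psi)-G(\phi_p)-\tfrac12\|\psi-\phi_p\|^2 .$$

This is zero at $\psi=\phi_{p+1}$, and nonpositive at $\psi=\phi_j$ for $j\le p$. It is nonpositive for $p<j\le2p$, because $d_p,\dots,d_{2p-1}$ have pairwise nonnegative inner products, as $\log2<\pi/2$. For all other $\psi\in\Omega$ and large $p_0$,

$$\|\psi-\phi_p\|^2\ge(1-2^{-1/4})^2p^{-1/2}>8/p\ge\sum_{i\ge p}\|d_i\|^2,$$

so the objective is negative. Hence $\{\phi_p\}$ is an EM sequence. Its steps tend to zero and its limit set is the whole circle.

**EXAMPLE 3.** *Without regularity the geometric rate can fail on an open set of data.* Let $y\sim N(\phi^3,1)$ be observed and an independent $z\sim N(\phi,1)$ be missing. Take $\Omega=[-0.1,0.1]$, $0<y<1$ and $\phi_0<0$. The model is analytic and identifiable. The objective of the M-step is strictly concave, with positive derivative at $\phi_p<0$ and negative derivative at $0$. Hence $\phi_p<\phi_{p+1}<0$ and

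$$\phi_{p+1}-\phi_p=3\phi_{p+1}^2(y-\phi_{p+1}^3).$$

So $\phi_p\to0$ and $\phi_{p+1}/\phi_p\to1$. The limit is not a local maximum.

## 3. Summary of convergence properties.

Assume (2) and (3), and let the parameter set be any compact set.

(i) For all data, every limit point of an EM sequence is stationary, on the boundary as well as in the interior.

(ii) For almost all data, an EM sequence with regular limit points has finitely many of them, and its likelihood converges geometrically. If the data score is one-to-one, the sequence itself converges geometrically.

(iii) For almost all data, a relatively compact EM sequence satisfying (10) cannot drift along a regular ridge produced by smooth overparametrization.

(iv) If all points of a compact region are regular and the data have a bounded density on a compact set, the expected number of steps that gain more than $\delta$ is $O(\log(1/\delta))$. The bound is uniform over starting points and over compact parameter sets in the region. Theorem 2 gives the same bound for discrete data, down to a tolerance set by their resolution.

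(v) If the log-likelihood is $C^{2r}$, the data score converges for almost all data without any rank condition. This holds when the parameter set is a countable union of $C^{2r}$ manifolds, and also, without (3), under Wu's hypotheses. For random samples satisfying (11) with $m>2r$, the fitted density then converges.

(vi) For almost every sample of size $m>2r$ from an identifiable model with a positive, jointly analytic density on a connected open set, every EM sequence converges. The convergence is geometric if the Fisher information at the limit is nonsingular.

(vii) The null sets cannot be removed from (ii), and the limit need not be a local maximum. Condition (3) typically fails where a mixing weight or a variance component vanishes, and we make no claim about such limits.

## REFERENCES

ATTOUCH, H., BOLTE, J., REDONT, P. and SOUBEYRAN, A. (2010). Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.* **35** 438–457.

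BAUSCHKE, H. H. and NOLL, D. (2013). On cluster points of alternating projections. *Serdica Math. J.* **39** 355–364.

CHRÉTIEN, S. and HERO, A. O. (2000). Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Trans. Inform. Theory* **46** 1800–1810.

COX, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* **48** 584–606.

DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

DRUSVYATSKIY, D., IOFFE, A. D. and LEWIS, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** 513–534.

DRUSVYATSKIY, D. and LEWIS, A. S. (2011). Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* **139** 2519–2527.

FEDERER, H. (1969). *Geometric Measure Theory.* Springer, New York.

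KUNSTNER, F., KUMAR, R. and SCHMIDT, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. AISTATS*, PMLR **130**. arXiv:2011.01170.

LUO, Z.-Q. and TSENG, P. (1993). Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* **46** 157–178.

McSHANE, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40** 837–842.

MIGNOT, F. (1976). Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **22** 130–185.

MINTY, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

NOLL, D. (2021). Alternating projections with applications to Gerchberg–Saxton error reduction. arXiv:2104.02161.

NOLL, D. (preprint). Convergence of the EM algorithm via proximal techniques. Université de Toulouse.

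SARD, A. (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* **48** 883–890.

SONTAG, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12** 553–583.

SPINGARN, J. E. and ROCKAFELLAR, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** 425–430.

VAIDA, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica* **15** 831–840.

WU, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.
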